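\documentclass[a4paper]{amsart}

\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Moving Grades and the Exact Value of the Clip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 68T07, 62L20, 49K21}
\keywords{graded models, grade clipping, stochastic gradient descent, time-varying preconditioners, cumulative loss, Zipf's law}

\begin{document}

\begin{abstract}
A graded model rescales its coordinates by multipliers confined to a range $[1,C]$, the clip. A grading selected once gains at most a factor $C^2$, and gains nothing when the profiles of the target and the data agree. We ask what the same clip is worth when the grades follow a schedule during training.

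We answer exactly for the cumulative loss of one-pass stochastic gradient descent on a graded linear read-out, with independent Gaussian features and noiseless labels. The ceiling becomes $C^2(2C^2)^{(C^2-1)/(2C^2-1)}$, which is asymptotic to $\sqrt2\,C^3$ and is about $9.75$ at $C=2$. It follows from a law valid in every dimension and for every schedule: the costs of learning the individual coordinates stochastically dominate one explicit distribution, which depends on $C$ alone.

The law is attained in the limit on data obeying Zipf's law, by sweeping the top grade through the coordinates in order of variance. The sweep does not depend on the target, and yet in that limit it gains at least $C^2$ on every target.
\end{abstract}

\maketitle

\section{Introduction}

The graded language models of Shaska \cite{shaska} multiply the $j$-th coordinate of a representation by $g_j=\lambda^{q_j}$, where $q_j$ is the grade of that coordinate. The multipliers can be absorbed into the weights, so they affect training and leave the set of realisable functions unchanged. For a linear read-out their benefit is measured by
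\[
\Lambda(g)=\Bigl(\sum_{j=1}^d\alpha_jg_j^{-2}\Bigr)\Bigl(\sum_{j=1}^d\tau_jg_j^{2}\Bigr),
\]
where the probability vectors $\alpha$ and $\tau$ record the squared weights of the target and the variances of the data. The ungraded model has $\Lambda=1$, and smaller is better. Two limits are proved in \cite[Props.~7 and~10]{shaska}. First, $\Lambda(g)\ge\mathrm{BC}(\alpha,\tau)^2=(\sum_j\sqrt{\alpha_j\tau_j})^2$, so no grading helps when $\alpha=\tau$. Second, under the clip $1\le g_j\le C$ the minimum $\Lambda_C^\star$ is at least $C^{-2}$.

Both limits concern a single grading. But absorption can be carried out at any step of training, and a different grading can then be installed without changing the function that the model computes. \emph{What is the clip worth when the grades are allowed to move?} Since each grading in a schedule is subject to the ceiling $C^2$, one might expect the same ceiling for the schedule. The true ceiling is cubic.

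To pose the question we need a quantity that equals $\Lambda(g)$ for fixed grades and still makes sense for moving ones. The cumulative loss $A$ of one-pass stochastic gradient descent (SGD) is such a quantity. With the best learning rates it equals $\Lambda(g)$, up to a factor that tends to $1$ as $\max_j\tau_j\to0$ (Proposition~\ref{prop:fixed}). Put $K=C^2$, and let $p$ be the increasing function on $[0,1]$ defined by
\begin{equation}\label{eq:curve}
\xi=\frac{2Kp(\xi)-p(\xi)^{-K/(K-1)}}{2K-1}.
\end{equation}
Let $\ell$ be the nonincreasing step function on $[0,1]$ that takes the value $\alpha_j/\tau_j$ on an interval of length $\tau_j$. Our main result is that every schedule of learning rates and clipped grades, in every dimension, satisfies
\begin{equation}\label{eq:main}
A\ \ge\ \Lambda^{\mathrm{mov}}_C(\alpha,\tau):=\frac1{C^2}\int_0^1\ell(\xi)\,p(\xi)\,d\xi
\end{equation}
(Theorem~\ref{thm:law} and Corollary~\ref{cor:lower}). The bound is attained as $d\to\infty$ when $\tau_j\propto1/j$ and $\alpha_j/\tau_j$ is nonincreasing (Theorem~\ref{thm:sweep}).

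Four sharp constants follow (Theorem~\ref{thm:value}). The largest saving $1/A$ is
\[
\Gamma(C)=C^2(2C^2)^{(C^2-1)/(2C^2-1)}\ \sim\ \sqrt2\,C^3\qquad(C\to\infty).
\]
When $\alpha=\tau$, where fixed grades are useless, the largest saving is asymptotic to $2C^2$. The largest advantage over the best fixed grading of the same problem is asymptotic to $C^2\log C$. Finally, the largest saving that can be guaranteed for all targets at once is exactly $C^2$. On Zipf data of growing dimension, a schedule that ignores the target therefore matches what a fixed grading achieves on its most favourable target.

The extra gain comes from gradient noise. Every step adds error to every coordinate, and the cost of removing that error later limits the learning rate now. If a coordinate is due to receive the top grade later, its error becomes cheap to remove, and the present rate can be raised. Section~\ref{sec:sweep} builds a schedule on this observation. The harder task, in Section~\ref{sec:law}, is to show that nothing does better, including cyclic grades, restarts, and isolated steps beyond the stability threshold. Section~\ref{sec:levels} shows that four levels already break the quadratic ceiling.

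The background in Section~\ref{sec:background} is classical in substance. The moment recursion and the summed transient error go back at least to Feuer and Weinstein \cite{fw}, and the potential used for fixed grades is that of Cesa-Bianchi, Long and Warmuth \cite{clw}. Time-varying per-coordinate gains appear in proportionate adaptive filters \cite{dutt}, where Wagner and Doroslova\v{c}ki \cite{wd} choose them to minimise the error at the next step. For one-pass SGD, optimal schedules of a scalar learning rate are studied in \cite{bm,li}, and the scalar schedule of \cite{eigencurve} already treats the scales of the spectrum in turn. Fixed preconditioners are analysed in \cite{szw,wf}. The algorithmic lower bound of \cite{wf} allows momentum, but assumes a fixed preconditioner and nonincreasing steps. In this language, \eqref{eq:main} is a sharp bound over all schedules of diagonal preconditioners of condition number at most $K$, with arbitrary steps. For that class we know of no earlier bound beyond the elementary $A\ge C^{-4}$ recalled in Section~\ref{sec:remaining}.

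\section{Background: Graded Training and the Fixed-Grade Ceiling}\label{sec:background}

\subsection{Grade Schedules}

Let $\alpha,\tau\in\mathbb R^d$ be strictly positive probability vectors. The inputs $x_0,x_1,\dots$ are independent with law $N(0,\operatorname{diag}\tau)$, and the labels are $y_t=\langle w^*,x_t\rangle$ with $(w_j^*)^2=\alpha_j$. Throughout, $C>1$ and $K=C^2$.

The graded read-out is $x\mapsto\langle u,Gx\rangle$ with $G=\operatorname{diag}g$, and its effective weight is $w=Gu$. We train $u$ by SGD on half the squared error. When $G$ changes to $G'$ we replace $u$ by $G'^{-1}Gu$, which preserves $w$.

\begin{defn}[Schedules and Cumulative Loss]
A \emph{schedule at clip $C$} is a sequence of learning rates $\eta_t>0$ and gradings $g_t\in[1,C]^d$. It may depend on $\tau$ and $w^*$, but not on the samples. Its iterates are
\[
w_0=0,\qquad w_{t+1}=w_t-\eta_t\bigl(\langle w_t,x_t\rangle-y_t\bigr)G_t^2x_t .
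\]
Its loss at step $t$ is $R_t=\mathbb E(\langle w_t,x_t\rangle-y_t)^2$, and its \emph{cumulative loss} is $A=\sum_{t\ge0}R_t$.
\end{defn}

Write $k_{j,t}=\eta_tg_{j,t}^2\in[\eta_t,K\eta_t]$ and $v_{j,t}=\mathbb E(w_{j,t}-w_j^*)^2$. Then $R_t=\sum_j\tau_jv_{j,t}$ and $v_{j,0}=\alpha_j$. The Gaussian identity $\mathbb E[x_j^2\langle e,x\rangle^2]=\tau_j\sum_i\tau_ie_i^2+2\tau_j^2e_j^2$ gives
\begin{equation}\label{eq:moments}
v_{j,t+1}=b_{j,t}v_{j,t}+\tau_jk_{j,t}^2R_t,\qquad b_{j,t}=1-2\tau_jk_{j,t}+2\tau_j^2k_{j,t}^2 .
\end{equation}
Note that $b_{j,t}\ge\max\{\tfrac12,e^{-2\tau_jk_{j,t}}\}$.

\subsection{Coordinate Prices}

The \emph{price} $\phi_{j,t}\in(0,\infty]$ is the total loss from step $t$ onwards when \eqref{eq:moments} is started at step $t$ from the $j$-th unit vector. It depends on $\tau$ and the schedule only.

\begin{lem}\label{lem:prices}
We have $A=\sum_j\alpha_j\phi_{j,0}$ and
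\begin{equation}\label{eq:prices}
\phi_{j,t}=\tau_j(1+N_t)+b_{j,t}\phi_{j,t+1},\qquad N_t=\sum_i\tau_ik_{i,t}^2\phi_{i,t+1}.
\end{equation}
If $A<\infty$, all prices are finite. If a nonnegative array $\bar\phi$ satisfies \eqref{eq:prices} with $\ge$ in place of the first equality, then $\phi\le\bar\phi$.
\end{lem}

\begin{proof}
The recursion \eqref{eq:moments} is linear with nonnegative coefficients. This gives the formula for $A$, and separating the first step gives \eqref{eq:prices}. Finiteness follows from $\alpha_j>0$ and $\phi_{j,t+1}\le2\phi_{j,t}$. The prices truncated at a finite horizon satisfy \eqref{eq:prices} with terminal value $0$. They are at most $\bar\phi$ by backward induction, and they increase to $\phi$.
\end{proof}

\subsection{Fixed Grades}

\begin{prop}\label{prop:fixed}
If $g_t=g\in[1,C]^d$ for all $t$, then
\[
\Lambda(g)\le\inf_{(\eta_t)}A\le\bigl(1+2K\max_j\tau_j\bigr)\Lambda(g).
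\]
\end{prop}

\begin{proof}
Put $V_t=\sum_jg_j^{-2}v_{j,t}$, $S=\sum_j\tau_jg_j^2\ge1$ and $S'=S+2K\max_j\tau_j$. By \eqref{eq:moments},
\[
(2\eta_t-S'\eta_t^2)R_t\le V_t-V_{t+1}\le(2\eta_t-S\eta_t^2)R_t\le R_t/S.
\]
If $A<\infty$, then $V_t\to0$, so $A\ge SV_0=\Lambda(g)$. The choice $\eta_t=1/S'$ gives $A\le S'V_0$.
\end{proof}

\begin{rem}
Both limits of \cite{shaska} therefore hold for $A$ when the grades are fixed, whatever the learning rates. The tuned ungraded model has $A\to1$ as $\max_j\tau_j\to0$, and for this reason we call $1/A$ the \emph{saving} of a schedule.
\end{rem}

\section{The Price Law Under Clipping}\label{sec:law}

\subsection{The Extremal Curve}

\begin{lem}\label{lem:curve}
Equation \eqref{eq:curve} defines a positive, increasing, $1$-Lipschitz function $p=p_K$ on $[0,1]$, continuous in $K$, with
\[
p(1)=1,\qquad p_0:=p(0)=(2K)^{-(K-1)/(2K-1)}\ge1/K.
\]
It satisfies
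\begin{equation}\label{eq:balance}
p(\xi)^2=\xi\,p(\xi)+\frac1K\int_\xi^1p .
\end{equation}
\end{lem}

\begin{proof}
The function $X(y)=(2Ky-y^{-K/(K-1)})/(2K-1)$ has $X'\ge1$ on $(0,\infty)$, $X(p_0)=0$ and $X(1)=1$, and $p$ is its inverse. Differentiation gives $(1-1/K)\,yX'(y)=2y-X(y)$. Hence $y^2-yX(y)$ has derivative $-yX'(y)/K$. It vanishes at $y=1$, and integrating gives \eqref{eq:balance}. At $\xi=0$ we get $p_0^2\ge p_0/K$.
\end{proof}

\subsection{The Cost of One Step}

For the rest of this section fix a schedule with $A<\infty$. We measure time and progress by
\[
D_t=1+N_t,\qquad T_t=\sum_{u<t}D_u,\qquad H_t=2\sum_{u<t}\eta_u,
\]
and we write $\sigma(t,u)=(H_u-H_t)/(T_u-T_t)$ for $u>t$. Note that $T_t\ge t$ and $D_t^2\ge4N_t$.

\begin{lem}\label{lem:apriori}
For all $j$ and $t$:
\begin{enumerate}
\item[(i)] $\phi_{j,t}\ge3\tau_j$;
\item[(ii)] if $P>0$ and $\sigma(t,u)\le1/P$ for all $u>t$, then $\phi_{j,t}\ge P/K$;
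\item[(iii)] $2\eta_t\le KD_t$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Keep only the term $i=j$ of $N_t$ in \eqref{eq:prices}. With $\gamma=\tau_jk_{j,t}$,
\[
\phi_{j,t}\ge\tau_j+(1-2\gamma+3\gamma^2)\phi_{j,t+1}\ge\tau_j+\tfrac23\phi_{j,t+1},
\]
and the claim follows by iteration.

(ii) Iterate \eqref{eq:prices}, using $b_{j,u}\ge e^{-2K\tau_j\eta_u}$:
\[
\phi_{j,t}\ge\sum_{u\ge t}\tau_j(T_{u+1}-T_u)\,e^{-K\tau_j(T_u-T_t)/P}\ge\int_0^\infty\tau_je^{-K\tau_jy/P}\,dy=\frac PK .
\]

(iii) Let $h=\sup_t2\eta_t/D_t$. It is finite, because $D_t\ge1+\eta_t^2\sum_j\tau_j^2$ by (i). By (ii) every price is at least $1/(Kh)$. So $D_t\ge1+\eta_t^2/(Kh)\ge2\eta_t/\sqrt{Kh}$, which gives $h\le\sqrt{Kh}$.
\end{proof}

We now divide the duration $D_t$ among the coordinates, in proportion to their contributions to $N_t$. The \emph{charge} of coordinate $j$ is
\[
c_{j,t}=\tau_jk_{j,t}^2\phi_{j,t+1}\,D_t/N_t,\qquad\text{so that}\qquad\sum_jc_{j,t}=D_t .
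\]
The next lemma gives two lower bounds on the charge, one linear and one quadratic in $\eta_t$. Each holds up to a telescoping term, which acts as a storage function in the sense of Willems \cite{willems}. No bound on the step size is assumed.

\begin{lem}\label{lem:charges}
For all $j$, $t$ and $0<\theta\le1/K$,
\begin{align}
c_{j,t}&\ge2\tau_j\eta_t+\log\frac{\phi_{j,t+1}}{\phi_{j,t}},\label{eq:fast}\\
c_{j,t}&\ge\tau_j\theta\,\frac{4\eta_t^2}{D_t}+\log\frac{\min\{\phi_{j,t+1},\theta\}}{\min\{\phi_{j,t},\theta\}} .\label{eq:slow}
\end{align}
\end{lem}

\begin{proof}
Drop the indices, and write $\phi^+=\phi_{j,t+1}$, $\gamma=\tau k\ge\tau\eta$ and $n=\tau k^2\phi^+$. Then $c=nD/N=n+n/N$, and $n\ge3\gamma^2$ by Lemma~\ref{lem:apriori}(i). Therefore
\begin{equation}\label{eq:two}
c\ge4n/D\qquad\text{and}\qquad c\ge3\gamma^2+n/D .
\end{equation}

Put $r=\tau D/\phi^+$, so that $n/D=\gamma^2/r$ and $\phi/\phi^+=1+r-2\gamma+2\gamma^2$. For \eqref{eq:fast} it suffices to show
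\[
c-2\gamma+\log(1+r-2\gamma+2\gamma^2)\ge0 .
\]
If $r\ge1$, then $c-2\gamma\ge3\gamma^2-2\gamma\ge-\frac13$, and the logarithm is at least $\log\frac32>\frac13$. If $r<1$, put $y=r-2\gamma$. Then
\[
c-2\gamma\ge4\gamma^2/r-2\gamma=-y+y^2/r\ge-y+y^2 .
\]
For $y\ge0$ the logarithm is at least $\log(1+y)\ge y-y^2/2$. For $y<0$ we have $|y|\le2\gamma$, so it is at least $\log(1+y+y^2/2)\ge y$. This proves \eqref{eq:fast}.

For \eqref{eq:slow} put $z=4\tau\theta\eta^2/D$. By Lemma~\ref{lem:apriori}(iii), $z\le2\tau\eta\le2\gamma$. If $\phi\le\theta$, the right side of \eqref{eq:slow} is at most that of \eqref{eq:fast}. Suppose then that $\phi>\theta$, and put $\nu=\max\{1,\theta/\phi^+\}$. We must show $c+\log\nu\ge z$. Since $k\ge\eta$ and $\phi^+\ge\theta/\nu$, we have $n/D\ge z/(4\nu)$. If $z\le1$, the first bound in \eqref{eq:two} gives
\[
z-c\le z(1-1/\nu)\le\log\nu .
\]
If $z>1$, the second gives
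\[
c+\log\nu\ge\frac{3z^2}4+\frac1{4\nu}+\log\nu\ge\frac{3z^2+1}4\ge z. \qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{thm}\label{thm:law}
For every $d$, every $\tau$, every schedule at clip $C$ with finite prices, and every continuous nondecreasing function $f$ on $(0,\infty)$,
\[
\sum_{j=1}^d\tau_j\,f(K\phi_{j,0})\ \ge\ \int_0^1f(p(\xi))\,d\xi .
\]
\end{thm}

\begin{proof}
By adding a small multiple of the identity we may assume that $f$ is strictly increasing. By continuity it suffices to prove the inequality with $K$ and $p$ replaced by $\hat K$ and $\hat p=p_{\hat K}$, for an arbitrary $\hat K>K$.

\emph{Step 1: blocks.} Sum \eqref{eq:fast} over all $j$ and all $t<u$, and use Lemma~\ref{lem:apriori}(i):
\[
T_u\ge H_u+\sum_j\log(3\tau_j/\phi_{j,0}).
\]
Thus $\limsup_u\sigma(t,u)\le1$. So for each $t$ only finitely many $u$ satisfy $\sigma(t,u)>\hat K/K$.

Put $t_0=0$. Given $t_i$, stop if $\sigma(t_i,u)\le\hat K/K$ for all $u>t_i$. Otherwise let $1/P_i=\max_u\sigma(t_i,u)$, and let $t_{i+1}$ be the largest maximiser. This traces the least concave majorant of the points $(T_t,H_t)$, and the slopes $1/P_i$ strictly decrease. Each $t_i$ with $i\ge1$ has $\sigma(0,t_i)>\hat K/K$, so the construction stops at some $t_m$. Set $P_m=1$. Parts (iii) and (ii) of Lemma~\ref{lem:apriori} give
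\begin{equation}\label{eq:blocks}
1/K\le P_0<\dots<P_m=1,\qquad\phi_{j,t_i}\ge P_i/\hat K\quad\text{for all }i,j,
\end{equation}
where for $i=m$ we apply (ii) with $P=K/\hat K$. If $m=0$, then $\hat K\phi_{j,0}\ge1\ge\hat p$ and we are done. Assume $m\ge1$.

Let $B_i=\{t:t_i\le t<t_{i+1}\}$ and $W_i=\sum_{t\in B_i}D_t$. By the definition of $P_i$ and Cauchy--Schwarz,
\begin{equation}\label{eq:sums}
\sum_{t\in B_i}2\eta_t=\frac{W_i}{P_i},\qquad\sum_{t\in B_i}\frac{4\eta_t^2}{D_t}\ge\frac{W_i}{P_i^2}.
\end{equation}

\emph{Step 2: weights.} Given weights $\mu_0,\dots,\mu_{m-1}\ge0$, put $\zeta_l=\mu_lW_l/P_l^2$ and
\[
J_i=f(P_i)+\frac{P_i}{\hat K}\sum_{l<i}\zeta_l+\sum_{i\le l<m}P_l\zeta_l\qquad(0\le i\le m).
\]
Then
\begin{equation}\label{eq:J}
J_i-J_0=f(P_i)-f(P_0)-\sum_{l<i}\Bigl(P_l-\frac{P_i}{\hat K}\Bigr)\zeta_l,
\end{equation}
and every bracket is at least $1/K-1/\hat K>0$. We claim that there are weights and a set $\mathcal I\subseteq\{0,\dots,m\}$ containing $0$ and $m$ such that
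\begin{enumerate}
\item[(a)] $\mu_0\ge\dots\ge\mu_{m-1}>0$, and $\mu_{i-1}=\mu_i$ whenever $i\notin\mathcal I$;
\item[(b)] $J_i\le J_0$ for all $i$, with equality for $i\in\mathcal I$.
\end{enumerate}
The construction pools adjacent blocks, as in isotonic regression \cite{bbbb}. Start from $i=0$. Suppose that $i<m$ has been placed in $\mathcal I$ and that the weights $\mu_l$ with $l<i$ have been fixed, with $J_i=J_0$. Give all remaining weights a common value $\mu$. For $h>i$, the difference $J_h-J_0=J_h-J_i$ is a strictly decreasing affine function of $\mu$, and it is positive at $\mu=0$ because $P_h>P_i$. Take the least $\mu$ that makes all these differences nonpositive. One of them vanishes, say at $h$. Put $h$ in $\mathcal I$, fix $\mu_l=\mu$ for $i\le l<h$, and continue from $h$. By \eqref{eq:J}, later choices do not affect $J_{h'}-J_0$ for $h'\le h$. The old value of $\mu$ is admissible in the next round, so the new value is no larger. This proves the claim.

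\emph{Step 3: one coordinate.} Write $\mu(t)=\mu_l$ for $t\in B_l$, and put $\mu_m=0$. Fix $j$. Choose $i\in\mathcal I$ minimising $\phi_{j,t_i}$ over $\mathcal I$, and put $\theta=P_i/\hat K\le1/K$. By \eqref{eq:blocks},
\begin{equation}\label{eq:argmin}
\phi_{j,t_h}\ge\phi_{j,t_i}\ge\theta\qquad(h\in\mathcal I).
\end{equation}
Before $t_i$ we use \eqref{eq:slow}. Between consecutive elements of $\mathcal I$ the weight is constant, and the logarithms telescope to zero by \eqref{eq:argmin}. With \eqref{eq:sums} this gives
\[
\sum_{t<t_i}\mu(t)c_{j,t}\ge\tau_j\frac{P_i}{\hat K}\sum_{l<i}\zeta_l .
\]
From $t_i$ onwards we use \eqref{eq:fast}. Summation by parts gives
\[
\sum_{t_i\le t<t_m}\mu(t)c_{j,t}\ge\tau_j\sum_{i\le l<m}P_l\zeta_l+\sum_{h=i+1}^m(\mu_{h-1}-\mu_h)\log\frac{\phi_{j,t_h}}{\phi_{j,t_i}},
\]
and the last sum is nonnegative by (a) and \eqref{eq:argmin}. Moreover $f(\hat K\phi_{j,0})\ge f(P_i)$, by \eqref{eq:argmin} with $h=0$. Adding these three bounds and using (b),
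\[
\tau_jf(\hat K\phi_{j,0})+\sum_{t<t_m}\mu(t)c_{j,t}\ge\tau_jJ_i=\tau_jJ_0 .
\]
Now sum over $j$. Since $\sum_t\mu(t)D_t=\sum_lP_l^2\zeta_l$, we obtain
\begin{equation}\label{eq:dual}
\sum_j\tau_jf(\hat K\phi_{j,0})\ge f(P_0)+\sum_{l<m}(P_l-P_l^2)\zeta_l .
\end{equation}

\emph{Step 4: comparison with the curve.} Let $0<y\le1$, and let $i$ be the least index with $P_i\ge y$. Then (b) and \eqref{eq:J} give
\[
f(y)\le f(P_0)+\sum_{l:\,P_l<y}\Bigl(P_l-\frac y{\hat K}\Bigr)\zeta_l .
\]
Put $y=\hat p(\xi)$ and integrate over $[0,1]$. The coefficient of $\zeta_l$ becomes $\int_{\{\hat p>P_l\}}(P_l-\hat p/\hat K)$. If $P_l=\hat p(\xi_0)$ for some $\xi_0$, then by \eqref{eq:balance} this equals
\[
P_l(1-\xi_0)-(P_l^2-\xi_0P_l)=P_l-P_l^2 .
\]
If $P_l<\hat p(0)$, it equals $P_l-\hat p(0)^2\le P_l-P_l^2$. Hence $\int_0^1f(\hat p)$ is at most the right side of \eqref{eq:dual}.
\end{proof}

\begin{cor}\label{cor:lower}
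Every schedule at clip $C$ satisfies $A\ge\Lambda_C^{\mathrm{mov}}(\alpha,\tau)$ and $\max_j\phi_{j,0}\ge1/K$.
\end{cor}

\begin{proof}
We may assume $A<\infty$. Let $\Phi$ be the nondecreasing step function that takes the value $K\phi_{j,0}$ on an interval of length $\tau_j$. Theorem~\ref{thm:law} says that $\Phi$ stochastically dominates $p$. Both functions are nondecreasing, so $\Phi\ge p$ almost everywhere. The second claim follows from $p(1)=1$. For the first, the rearrangement inequality gives
\[
KA=\sum_j\tau_j\,\frac{\alpha_j}{\tau_j}\,K\phi_{j,0}\ge\int_0^1\ell\,\Phi\ge\int_0^1\ell\,p. \qedhere
\]
\end{proof}

\begin{rem}
The corollary also holds for independent centred coordinates with $3\tau_j^2\le\mathbb Ex_j^4<\infty$. A larger fourth moment only increases $b_{j,t}$ in \eqref{eq:moments}.
\end{rem}

\section{Sweeping the Grades}\label{sec:sweep}

\subsection{Attainment on Spread Profiles}

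Order the coordinates so that $\tau_1\ge\dots\ge\tau_d$, and put $\xi_j=\tau_1+\dots+\tau_j$, with $\xi_0=0$.

\begin{defn}[Octave Mass]
The \emph{octave mass} of $\tau$ is
\[
\delta(\tau)=\max_{y>0}\sum_{j:\,y\le\tau_j\le2y}\tau_j .
\]
\end{defn}

The Zipf profile $\tau_j\propto1/j$ has $\delta(\tau)\le2/\log d$, because the sum of $1/j$ over an octave is less than $2$.

\begin{thm}\label{thm:sweep}
Let $\delta=\delta(\tau)$ be sufficiently small in terms of $C$, and put $\rho=\delta\log(1/\delta)$. There is a schedule depending only on $\tau$ and $C$, with nonincreasing learning rates and multipliers in $\{1,C\}$, such that
\[
K\phi_{j,0}\le p(\xi_j)+O(\rho)\qquad\text{for all }j .
\]
If $\alpha_j/\tau_j$ is nonincreasing in $j$, this schedule has $A\le\Lambda_C^{\mathrm{mov}}(\alpha,\tau)+O(\rho)$. The implied constants depend only on $C$.
\end{thm}

\begin{proof}
Put $\varepsilon=M\rho$, with a constant $M$ to be chosen. We take $\delta$ so small that $\varepsilon\le\frac12$ and $K^2\delta\le\frac14$. Until $M$ is chosen, no implied constant depends on it. Define
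\[
F(t)=\sum_{j:\,\tau_jt\ge1}\tau_j,\qquad\eta_t=\frac{1-\varepsilon}{p(F(t))}.
\]
At step $t$, call coordinate $j$ \emph{waiting} if $\tau_jt<\delta$, \emph{active} if $\delta\le\tau_jt\le1/\delta$, and \emph{finished} if $\tau_jt>1/\delta$. Active coordinates receive the multiplier $C$, and all others receive $1$.

By Lemma~\ref{lem:curve}, $\frac12\le k_{j,t}\le K^2$. Since $\tau_j\le\delta$,
\[
b_{j,t}\le1-2\tau_jk_{j,t}(1-K^2\delta)\le1-\tau_j/2 .
\]
Define
\[
\bar\phi_{j,t}=2\tau_j\sum_{u\ge t}\ \prod_{t\le l<u}b_{j,l}.
\]
Then $\bar\phi_{j,t}\le4$ and $\bar\phi_{j,t}=2\tau_j+b_{j,t}\bar\phi_{j,t+1}$. By Lemma~\ref{lem:prices} we will have $\phi\le\bar\phi$ once we show that
\[
\bar N_t:=\sum_j\tau_jk_{j,t}^2\bar\phi_{j,t+1}\le1\qquad\text{for all }t.
\]
The recursion also gives $\bar\phi_{j,t+1}=\bar\phi_{j,t}+O(\delta)$, so it is enough to estimate $\bar\phi_{j,t}$.

Suppose that $k_{j,l}\ge\kappa\ge\frac12$ for $t\le l<u$, and that $\tau_j(u-t)\ge1/(2\delta)$. Summing a geometric series up to $u$ gives
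\begin{equation}\label{eq:life}
\bar\phi_{j,t}\le\frac1{\kappa(1-K^2\delta)}+4e^{-1/(4\delta)}=\frac1\kappa+O(\delta).
\end{equation}

If $j$ is finished at step $t$, apply \eqref{eq:life} with $u=2t$ and $\kappa=\eta_{2t}$. Since $F(2t)\le F(t)+\delta$ and $p$ is $1$-Lipschitz,
\begin{equation}\label{eq:finished}
\bar\phi_{j,t}\le1/\eta_t+O(\delta).
\end{equation}

If $j$ is waiting at step $t$, let $t'$ be its first active step. Then $\tau_jt'\le2\delta$, so $\bar\phi_{j,t}\le4\delta+\bar\phi_{j,t'}$. Apply \eqref{eq:life} at $t'$, with $u=\lfloor1/(\delta\tau_j)\rfloor$ and $\kappa=K\eta_u$. The range $[\delta\tau_j,\tau_j]$ is covered by $O(\log(1/\delta))$ octaves, so $F(u)\le\xi_j+O(\rho)$. Hence
\begin{equation}\label{eq:waiting}
\bar\phi_{j,t}\le\frac{p(\xi_j)}{K(1-\varepsilon)}+O(\rho).
\end{equation}

Now fix $t$ and put $\xi=F(t)$. The active coordinates have total variance $O(\rho)$, and the finished ones have total variance at most $\xi$. For a waiting coordinate the interval $(\xi_{j-1},\xi_j]$ lies in $(\xi,1]$. So the sum of $\tau_jp(\xi_j)$ over the waiting coordinates is at most $\int_\xi^1p+\delta$. By \eqref{eq:finished}, \eqref{eq:waiting} and \eqref{eq:balance},
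\[
\bar N_t\le(1-\varepsilon)\Bigl(\frac\xi{p(\xi)}+\frac1{Kp(\xi)^2}\int_\xi^1p\Bigr)+O(\rho)=1-M\rho+O(\rho).
\]
For large $M$ this is at most $1$. At $t=0$ every coordinate is waiting, so \eqref{eq:waiting} gives the first claim. If $\alpha_j/\tau_j$ is nonincreasing, then $\ell=\alpha_j/\tau_j$ on $(\xi_{j-1},\xi_j)$. Hence $\sum_j\alpha_jp(\xi_j)\le\int_0^1\ell\,p+\delta$, which gives the second.
\end{proof}

\begin{rem}
The proof explains \eqref{eq:balance}. When a share $\xi$ of the variance has been swept, the learning rate is about $\eta=1/p(\xi)$. The finished coordinates contribute $\eta\xi$ to $N_t$, and the waiting ones contribute $\eta^2K^{-1}\int_\xi^1p$. The curve is the one along which these contributions sum to $1$. The factor $K^{-1}$ is the discount earned by a grade that has not yet been applied.
\end{rem}

\subsection{The Value of the Clip}

\begin{thm}\label{thm:value}
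Let $p_0=(2K)^{-(K-1)/(2K-1)}$. Over all dimensions, profiles and schedules at clip $C$:
\begin{enumerate}
\item[(i)] the supremum of $1/A$ is $K/p_0=\Gamma(C)$;
\item[(ii)] the supremum of $1/A$ subject to $\alpha=\tau$ is $p_0^{-2}$;
\item[(iii)] the supremum of $\Lambda_C^\star/A$ is $\dfrac{K^2}{2K-1}\Bigl(1+2\log\dfrac1{p_0}\Bigr)$;
\item[(iv)] for schedules that do not depend on the target, the supremum of $\inf_\alpha1/A$ is $K$.
\end{enumerate}
Each supremum is approached by the schedule of Theorem~\ref{thm:sweep} on the Zipf profile as $d\to\infty$.
\end{thm}

\begin{proof}
On the Zipf profile the sweep has
\begin{equation}\label{eq:zipf}
KA\le\sum_j\alpha_jp(\xi_j)+o(1)
\end{equation}
uniformly in $\alpha$, and $\max_j\tau_j\to0$.

(i) Since $\int\ell=1$ and $p\ge p_0$, Corollary~\ref{cor:lower} gives $KA\ge p_0$. In \eqref{eq:zipf} let $\alpha_1\to1$, and note that $\xi_1\to0$.

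(ii) Here $\ell=1$, and $K^{-1}\int_0^1p=p_0^2$ by \eqref{eq:balance}. The sum in \eqref{eq:zipf} is a Riemann sum for $\int_0^1p$.

(iii) Let $g_j^2$ be the mean of $1/p$ over the interval assigned to coordinate $j$ in the definition of $\ell$. Then $g_j^2\in[1,K]$ by Lemma~\ref{lem:curve}, and $\sum_j\tau_jg_j^2=\int1/p$. Jensen's inequality gives $\sum_j\alpha_jg_j^{-2}\le\int\ell\,p\le KA$. Thus $\Lambda_C^\star/A\le K\int1/p$.

For the converse take $\alpha_j=\tau_jp(\xi_j)^{-2}/Z$, where $Z\in[1,K^2]$ normalises, and put $E=\sum_j\tau_j/p(\xi_j)$. Then $\Lambda_C^\star\ge\mathrm{BC}(\alpha,\tau)^2=E^2/Z$, while $KA\le E/Z+o(1)$ by \eqref{eq:zipf}, and $E\to\int1/p$. Finally, with $X$ as in Lemma~\ref{lem:curve},
\[
\int_0^1\frac{d\xi}{p(\xi)}=\int_{p_0}^1\frac{X'(y)}y\,dy=\frac{K}{2K-1}\Bigl(1+2\log\frac1{p_0}\Bigr).
\]

(iv) We have $\sup_\alpha A=\max_j\phi_{j,0}\ge1/K$ by Corollary~\ref{cor:lower}. The converse follows from \eqref{eq:zipf} and $p\le1$.
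\end{proof}

Table~\ref{tab:value} evaluates these constants at the three clips proposed in \cite{shaska}.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lcrrrl@{}}
\toprule
& Fixed grades & \multicolumn{4}{c}{Moving grades}\\
\cmidrule(l){3-6}
Largest saving & & $C=1.5$ & $C=2$ & $C=4$ & $C\to\infty$\\
\midrule
Over all profiles & $C^2$ & $3.85$ & $9.75$ & $85.6$ & $\sim\sqrt2\,C^3$\\
With $\alpha=\tau$ & $1$ & $2.93$ & $5.94$ & $28.6$ & $\sim2C^2$\\
Relative to $\Lambda_C^\star$ & $1$ & $3.00$ & $6.36$ & $36.0$ & $\sim C^2\log C$\\
For all targets at once & $1$ & $2.25$ & $4.00$ & $16.0$ & $=C^2$\\
\bottomrule
\end{tabular}
\caption{The constants of Theorem~\ref{thm:value}. The column for fixed grades follows from Proposition~\ref{prop:fixed}.}
\label{tab:value}
\end{table}

\section{Case Study: Finitely Many Levels}\label{sec:levels}

The sweep uses many scales of variance, whereas the configurations of \cite{shaska} have four levels. Suppose that there are $L$ levels, and that level $l$ has $d_l$ coordinates with $\alpha_j=a_l/d_l$ and $\tau_j=s_l/d_l$. Here $a$ and $s$ are strictly positive probability vectors. A discrete form of \eqref{eq:balance} then applies.

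\begin{prop}\label{prop:levels}
Suppose that $\psi_0,\dots,\psi_{L-1}>0$ satisfy
\begin{equation}\label{eq:levels}
\psi_l^2\ge\Bigl(Ks_l+\sum_{i<l}s_i\Bigr)\psi_l+\frac1K\sum_{i>l}s_i\psi_i\qquad(0\le l<L).
\end{equation}
Then the infimum of $A$, over the dimensions $d_l$ and over schedules consisting of $L$ constant stages, is at most $K^{-1}\sum_la_l\psi_l$.
\end{prop}

\begin{proof}
Let $V_i$ be the sum of $v_j$ over level $i$, and put $\theta_i=s_i/d_i$. For grades constant on levels, \eqref{eq:moments} becomes
\[
V_i\mapsto(1-2k_i\theta_i+2k_i^2\theta_i^2)V_i+k_i^2s_iR,\qquad R=\sum_i\theta_iV_i .
\]
This recursion also makes sense when some $\theta_i$ vanish, and any finite number of its steps depends continuously on $\theta$. In stage $l$ use the learning rate $1/\psi_l$, with multiplier $C$ on level $l$ and $1$ elsewhere. Put
\[
U_l=\psi_l\sum_{i<l}V_i+\frac1K\sum_{i\ge l}\psi_iV_i .
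\]
Fix $0<\varepsilon<\frac12$. Suppose that $0<\theta_i\le\varepsilon\min_h\psi_h/K$ for $i\le l$, and that $\theta_i=0$ for $i>l$. For $i\le l$ the weight of $V_i$ in $U_l$ is $1/k_i$, so the contraction terms lower $U_l$ by at least $2(1-\varepsilon)R$. The noise terms raise it by at most $R$, by \eqref{eq:levels}. Hence
\[
Q_l=U_l+(1-2\varepsilon)\cdot(\text{loss accumulated so far})
\]
does not increase during stage $l$. If the stage is continued indefinitely, then $R\to0$. So $V_i\to0$ for $i\le l$, and $Q_{l+1}-Q_l\to0$.

Begin with $d_0$ large and $\theta_i=0$ for $i>0$. For $l<L-1$, end stage $l$ when $Q_{l+1}\le Q_l+\varepsilon$. Then choose $d_{l+1}$ so large that $\theta_{l+1}$ obeys the bound above, and that using it in place of $0$ in the finitely many steps already made changes $Q_{l+1}$ by at most $\varepsilon$. Let the last stage run forever. We obtain $(1-2\varepsilon)A\le K^{-1}\sum_la_l\psi_l+2L\varepsilon$.
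\end{proof}

\begin{rem}
Take $L=4$ and $C=2$. The numbers $\psi=(0.666,\,1.54,\,1.765,\,2.001)$ satisfy \eqref{eq:levels} strictly at $s=(0,\frac13,\frac13,\frac13)$, and hence at nearby positive $s$. For $a_0$ close to $1$ and suitable dimensions we get $A<1/6$. Three changes of grading thus save a factor greater than $6$, at a clip where no fixed grading saves more than $4$.
\end{rem}

\section{Remaining Theoretical Work}\label{sec:remaining}

Like the analysis of $\Lambda$ in \cite{shaska}, these results concern a linear read-out. They measure the whole loss curve, and do not determine the number of samples needed to reach one prescribed error. The lower bound holds in every dimension, but on Zipf data the error term of Theorem~\ref{thm:sweep} is of order $\log\log d/\log d$. The exact optimum at a given dimension remains to be found, as does the optimum when $\alpha_j/\tau_j$ and $\tau_j$ are ordered differently.

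Our schedules are selected offline and are diagonal in the eigenbasis of the data. If diagonal grades may instead respond to past samples, an elementary bound survives. Conditioning on the past in \eqref{eq:moments} and using $2K\eta_t-\eta_t^2\le K^2$ gives
\[
\mathbb E\|w_t-w^*\|_2^2-\mathbb E\|w_{t+1}-w^*\|_2^2\le K^2R_t
\]
whenever $A<\infty$, and so $A\ge C^{-4}$. The ceiling under such feedback therefore lies between $\Gamma(C)$ and $C^4$. We do not know its value, nor the ceiling when the graded basis may rotate during training.

\end{document}
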